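# Accounting for unobserved covariates without sparsity: a sharp bound on the number of samples in which they must be measured

Claude

*Autonomous unpublished manuscript*

## Summary

Adjustment for unobserved covariates in high-throughput data can match the ordinary least squares estimator that observes them, provided the effects of interest are sparse. For dense effects, McKennan & Nicolae (2019) suggested measuring the covariates instead. We determine how many of the $n$ samples must be measured. We use their model, with $p$ responses, independent Gaussian errors and a fixed, known number of latent covariates, and we leave the effects unrestricted. Let $\lambda$ be a lower bound on the strength of the weakest latent covariate, relative to the largest error variance. Suppose all the latent covariates are measured exactly in $m$ samples, where $m\to\infty$ and $m/n\to0$. Under regularity conditions on the covariates and loadings, asymptotic equivalence with ordinary least squares for a given coefficient is attainable if and only if $m\gg n^2(1+\lambda)/(p\lambda^2)$. The lower bound holds even if the samples are chosen sequentially after the responses are seen. We extend the threshold to noisy measurements and, for two-group comparisons, to $m$ of order $n$. Under mild rate conditions we also find the sharp constant in the worst-case variance for well-conditioned designs chosen in advance, and a closed-form estimator that attains it.

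*Some key words:* Adaptive design; Cell type heterogeneity; Confounding; High-dimensional factor analysis; Minimax lower bound; Two-phase sampling.

## 1. Introduction

Expression or methylation levels at $p$ genomic units in $n$ samples are commonly modelled as

$$Y_{p\times n}=B_{p\times d}X_{n\times d}^T+L_{p\times K}C_{n\times K}^T+E_{p\times n},\qquad E_{hi}\sim N(0,\sigma_h^2)\ \text{independently}.\tag{1}$$

Here $X$ is observed, $C$ holds latent covariates such as cell type proportions, and the rows of $B$ are the effects of interest. The natural benchmark is the oracle that runs ordinary least squares with design matrix $(X\ C)$. No method based on $Y$ alone can match it for all $B$. Indeed, for any $A\in\mathbb R^{d\times K}$, the substitution

$$(B,C)\mapsto(B-LA^T,\ C+XA)\tag{2}$$

leaves the distribution of $Y$ unchanged.

Existing theory therefore restricts $B$, through known null units (Gagnon-Bartsch & Speed, 2012), sparsity (Wang et al., 2017; Du et al., 2023) or orthogonality to $L$ (Bing et al., 2022). Let $\lambda_K$ be the $K$th largest eigenvalue of $p^{-1}P_X^\perp CL^TLC^TP_X^\perp$. McKennan & Nicolae (2019) showed that the oracle can be matched even when $\lambda_K$ is of constant order. They require $n^{3/2}/(p\lambda_K)\to0$ and a fraction $o(n^{-3/2}\lambda_K)$ of nonzero effects. McKennan & Nicolae (2022) extended the approach to correlated samples. The 2019 article closes by asking whether latent covariates are worth measuring directly. It suggests that they may be when $B$ is dense, but does not say how much measurement is needed.

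Measuring an expensive variable in only $m$ samples is classical (Neyman, 1938; Lumley et al., 2011). Yang & Ding (2020) treat confounders measured in this way. Their limit theory is on the $m^{-1/2}$ scale, where the unmeasured samples improve the constant. Cardot et al. (2017) calibrate survey estimators on principal components. Closest in application, Rahmani et al. (2018) show empirically that cell counts for a few individuals improve estimates of cell composition from methylation data. These articles do not determine when the $n$-sample oracle can be matched in (1).

In this article we answer that question. Suppose $\lambda_K\ge\lambda$ and $\sigma_h\le\sigma$, and let $\tau^2$ be the variance of the measurement error. The relevant quantity is

$$\theta^2=\frac{n\sigma^2(\lambda+\sigma^2)}{p\lambda^2},\tag{3}$$

which is the familiar squared error rate for estimating a singular subspace (Cai & Zhang, 2018). For $m\to\infty$, and under the conditions on $X$, $C$ and $L$ in §3, we prove that the oracle can be matched for unrestricted $B$ if and only if

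$$\frac{n\tau^2+(n-m)\min(1,\theta^2)}{m}\to0.\tag{4}$$

In particular, for $\lambda$ bounded away from zero, the dimension condition of McKennan & Nicolae (2019) is exactly the condition under which $n^{1/2}$ error-free measurements can replace their sparsity assumption. Our main technical result is a variance lower bound with a sharp constant that applies to every sequential rule for choosing the samples. All proofs are in the Supplementary Material that follows §5.

## 2. The model, the estimator and intuition

### 2.1. Notation

For a matrix $G$, let $P_G$ and $P_G^\perp$ be the orthogonal projections on to its image and the complement of its image. Let $G_{i*}$ and $G_{*k}$ be its $i$th row and $k$th column, and let $G_S$ consist of the rows indexed by $S$. The $h$th rows of $Y$, $B$, $L$ and $E$, written as column vectors, are $y_h$, $\beta_h$, $\ell_h$ and $\varepsilon_h$. We use $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $e_1$ for the first standard basis vector and $\Phi$ for the standard normal distribution function. Order symbols applied to vectors and matrices refer to their norms.

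Limits are taken as $n\to\infty$, with $p\to\infty$. The quantities $d$, $K$ and $\sigma$ are fixed, while $m$, $\lambda$, $\tau$ and the parameters may depend on $n$.

### 2.2. A model for the data and the measurements

We assume (1) with $K$ known and $X$, $B$, $L$ and $C$ nonrandom. Since $B$ is unrestricted, the intercept and other observed nuisance covariates can be included in $X$.

A *design* selects distinct samples $i_1,\dots,i_m$ in turn and observes

$$W_{j*}=C_{i_j*}+\tau Z_{j*}\qquad(j=1,\dots,m),$$

where $\tau\ge0$ and $Z\in\mathbb R^{m\times K}$ has independent standard normal entries, independent of $E$. The index $i_j$ may be any measurable function of $Y$, the earlier measurements and an independent random seed. We write $S=\{i_1,\dots,i_m\}$.

Fix a unit $g$. Our target is $\beta_{g1}$, the first entry of $\beta_g$. Define

$$D=(X\ C),\qquad C_2=P_X^\perp C,\qquad\Psi=n^{-1}C_2^TC_2,\qquad\mu=(\beta_g^T,\ell_g^T)^T,$$

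$$a=e_1^T(D^TD)^{-1}e_1,\qquad a_S=e_1^T(D_S^TD_S)^{-1}e_1.$$

The oracle estimator is $\hat\mu^{\rm OLS}=(D^TD)^{-1}D^Ty_g$, with blocks $\hat\beta_g^{\rm OLS}$ and $\hat\ell_g^{\rm OLS}$. Its first entry has distribution $N(\beta_{g1},\sigma_g^2a)$.

### 2.3. Estimating $\beta_g$ when $C$ is measured in a subset of the samples

**Algorithm 1.** Let $Y$, $X$, $K$, $S$ and $W$ be given, and put $\bar W=(X_S\ W)$.

(a) Assign the units $h\ne g$ to groups 1 and 2 by independent fair coin tosses. Let $\hat C_j\in\mathbb R^{n\times K}$ contain the first $K$ right singular vectors of the rows of $YP_X^\perp$ in group $j$, and set $\hat D_j=(X\ \hat C_j)$.

(b) For $(j,k)=(1,2)$ and $(2,1)$, compute the fitted values

$$\tilde y_j=\hat D_j(\hat D_k^T\hat D_j)^{-1}\hat D_k^Ty_g.$$

(c) For the same pairs, regress the fitted values on $\bar W$ with instruments $\hat D_{kS}$:

$$\hat\mu_j=(\hat D_{kS}^T\bar W)^{-1}\hat D_{kS}^T\tilde y_{jS}.$$

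Return $\hat\mu=(\hat\beta_g^T,\hat\ell_g^T)^T=(\hat\mu_1+\hat\mu_2)/2$.

The algorithm does not use $\lambda$, $\tau$ or the error variances. When $\tau$ is known, we estimate the variance of $\hat\beta_{g1}$ by

$$\hat v=\frac{\|y_g-\tilde y_1\|^2}{n-d-K}\,\hat a+\left(\frac{\|\tilde y_1-\tilde y_2\|^2}{4n}+\tau^2\|\hat\ell_g\|^2\right)\hat a_S.$$

Here $\hat a$ and $\hat a_S$ are $a$ and $a_S$ with $D$ replaced by $\tilde D=\hat D_1(\hat D_{2S}^T\hat D_{1S})^{-1}\hat D_{2S}^T\bar W$.

### 2.4. Intuition regarding Algorithm 1 and the lower bound

Whatever the value of $B$, the responses determine the image of $D$ up to an angle of order $\theta$. They do not say which $K$-dimensional subspace of that image is spanned by $C$. This is a problem of fixed dimension, and the measurements are needed only to solve it. Step (b) removes the part of $\varepsilon_g$ that the oracle would discard. The regression in Step (c) then faces residuals of order $\theta+\tau$ rather than $\sigma_g$, which leads to the variance

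$$v=\sigma_g^2a+\left(\theta^2\ell_g^T\Psi\ell_g+\tau^2\|\ell_g\|^2\right)a_S.\tag{5}$$

This has the usual two-phase form, with one term of order $1/n$ and one of order $(\theta^2+\tau^2)/m$.

We split the units to avoid the shrinkage caused by regression on a noisy design, the phenomenon that McKennan & Nicolae (2019) correct using eigenvalues. Using one proxy as an instrument for another is a standard device (Griliches, 1977; Deaner, 2021).

For the lower bound, consider applying a transformation like (2) to the unmeasured samples only. The measurements do not change. After adjusting $B$, the responses change only in the $m$ measured samples, where a perturbation of $C$ of total length less than $\theta$ cannot be reliably detected. The difficulty is that this perturbation depends on $S$, which may depend on the data. We handle this by placing a prior on all of $C$ and choosing the perturbation after conditioning on the data.

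## 3. Theoretical results

### 3.1. Assumptions

**Assumption 1.** For some constant $c_1>1$:

(a) $n^{-1}\sum_i\|D_{i*}\|^4\le c_1$ and $n^{-1}D^TD\succeq c_1^{-1}I$;

(b) $\sigma_h\le\sigma$ for all $h$, $\sigma_g\ge c_1^{-1}$ and $\|\ell_g\|\le c_1$;

(c) $\lambda_K\ge\lambda>0$ and $\max_{h\ne g}\ell_h^T(L^TL)^{-1}\ell_h\to0$.

There is no condition on $B$, on the gaps between the first $K$ eigenvalues or on their ratios, and $\lambda$ may tend to zero. The second part of (c) says that no single unit dominates a latent covariate. Because

$$\ell_h^T(L^TL)^{-1}\ell_h\le\frac{n\,\ell_h^T\Psi\ell_h}{p\lambda_K},\tag{6}$$

it holds whenever the loadings are bounded and $\theta\to0$, as in McKennan & Nicolae (2019).

The next assumption is used only for the upper bound.

**Assumption 2.** The set $S$ is independent of $E$, $Z$ and the coin tosses in Algorithm 1. The matrix $m^{-1}D_S^TD_S$ and its inverse are $O_p(1)$.

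Under Assumption 1(a), a simple random sample with $m\to\infty$ satisfies Assumption 2, since Chebyshev's inequality gives $m^{-1}D_S^TD_S=n^{-1}D^TD+O_p(m^{-1/2})$.

### 3.2. Asymptotic properties of the estimates from Algorithm 1

We first describe the error in Step (a).

**Lemma 1.** *Suppose Assumption 1 holds and $\theta\to0$. There are random matrices $N_1,N_2\in\mathbb R^{n\times K}$ with $D^TN_j=0$ such that:*

*(i) with probability tending to one, $\hat D_j$ and $(X\ \ C+N_j)$ have the same image;*

*(ii) given the split, $N_1$, $N_2$ and $\varepsilon_g$ are independent, and $ON_j$ has the same distribution as $N_j$ for every orthogonal matrix $O$ with $OD=D$;*

*(iii) $N_j^TN_j\preceq\{2+o_p(1)\}\,n\theta^2\Psi$.*

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\theta\to0$ and $\tau^2/m\to0$. Then*

$$\hat\beta_g-\hat\beta_g^{\rm OLS}=O_p\{(\theta+\tau)m^{-1/2}\},\tag{7}$$

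*and for every $t>0$,*

$$\liminf_{n\to\infty}\ {\rm pr}\left(|\hat\beta_{g1}-\beta_{g1}|\le tv^{1/2}\right)\ge2\Phi(t)-1.\tag{8}$$

*If also $n(\theta^2+\tau^2)/m=O(1)$, then $\hat v\le\{1+o_p(1)\}v$ and $\hat v^{-1/2}(\hat\beta_{g1}-\beta_{g1})\to N(0,1)$ in distribution.*

### 3.3. No estimator improves on $v$, however the samples are chosen

An arbitrary design may make $D_S$ singular. For $\zeta>0$, we therefore let $v_\zeta$ be (5) with $a_S$ replaced by $e_1^T(D_S^TD_S+\zeta mI)^{-1}e_1$. It is evaluated at the set $S$ that the design actually selects.

**Theorem 2.** *Suppose $\theta^2\log(2n/m)\to0$ and $\tau^2/m\to0$. Fix $\sigma_g\in(0,\sigma]$ and a nonzero $\ell^0\in\mathbb R^K$, and set $\sigma_h=\sigma$ for $h\ne g$. Let $D^0=(X\ C^0)$ have uniformly bounded entries and satisfy Assumption 1(a), with $n^{-1}(C^0)^TP_X^\perp C^0=I_K$. For all large $n$ there are nonempty sets $\Theta_n$ of values of $(B,L,C)$ with the following properties.*

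*(i) Every sequence drawn from these sets satisfies Assumption 1, and has $\beta_g\to0$, $\ell_g\to\ell^0$ and $\max_{|S|=m}m^{-1}\|C_S-C_S^0\|_F^2\to0$.*

*(ii) For every design, every estimator $\tilde\beta$ and all $t,\zeta>0$,*

$$\limsup_{n\to\infty}\ \inf_{\Theta_n}\ {\rm pr}\left(|\tilde\beta-\beta_{g1}|\le tv_\zeta^{1/2}\right)\le2\Phi(t)-1.\tag{9}$$

Suppose $S$ is chosen in advance and $m^{-1}(D_S^0)^TD_S^0$ has eigenvalues bounded away from zero with probability tending to one. Letting $\zeta\to0$ shows that (9) holds with $v$ in place of $v_\zeta$. For such designs (8) and (9) coincide, so Algorithm 1 is asymptotically minimax, including the constant.

*Remark 1.* Theorem 2 limits the value of adaptive sampling. Let $X$ consist of a group indicator and an intercept, with groups of equal size, and let $\mathcal R^2$ be the fraction of the variance of the indicator explained by $C$. Simple random sampling with $m\to\infty$ gives $a_S=\{4+o_p(1)\}/\{m(1-\mathcal R^2)\}$. For any $S$, the Cauchy–Schwarz inequality with the vector $(1,-1/2,0,\dots,0)^T$ gives

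$$e_1^T(D_S^TD_S+\zeta mI)^{-1}e_1\ge\frac4{m(1+5\zeta)}.$$

Thus no sampling rule can reduce the second term in (5) below $1-\mathcal R^2$ times its value under random sampling.

*Remark 2.* The sets $\Theta_n$ can be chosen so that $\|\beta_h\|+\|\ell_h\|=O\{(n^{-1}\lambda\log p)^{1/2}\}$ uniformly over $h\ne g$. When $\lambda\log p=O(n)$, the bound therefore survives the additional assumption that all effects and loadings are bounded.

### 3.4. The number of measured samples needed to match ordinary least squares

**Definition 1.** A design and an estimator $\tilde\beta$ are *oracle equivalent* if $n^{1/2}(\tilde\beta-\hat\beta_{g1}^{\rm OLS})=o_p(1)$ along every parameter sequence satisfying Assumption 1. They may depend on $X$, $\lambda$, $\sigma$ and $\tau$.

The next result places no restriction on $\theta$ or $\tau$.

**Theorem 3.** *Suppose $m\to\infty$, $X$ has uniformly bounded entries and the eigenvalues of $n^{-1}X^TX$ are bounded away from zero. Suppose also that either $m/n\to0$ or the entries of $nX(X^TX)^{-1}e_1$ are bounded away from zero in absolute value. Then an oracle equivalent design and estimator exist if and only if (4) holds.*

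*If (4) holds, simple random sampling suffices. If it fails, then for every design, estimator $\tilde\beta$ and $t>0$, there is a sequence satisfying Assumption 1 along which*

$$\liminf_{n\to\infty}\ {\rm pr}\left(|\tilde\beta-\beta_{g1}|\le t\sigma_ga^{1/2}\right)<2\Phi(t)-1.\tag{10}$$

The condition on $nX(X^TX)^{-1}e_1$ holds for a comparison of two groups of comparable size. Inequality (10) says that every interval with the oracle's length undercovers. For such comparisons, if $\theta$ stays bounded away from zero, all but a vanishing fraction of the samples must be measured.

**Corollary 1.** *Suppose Assumption 1 holds, $\tau=0$ and $\lambda$ is bounded away from zero.*

*(i) If $n^{3/2}/(p\lambda)\to0$ and $S$ is a simple random sample of size $\lceil n^{1/2}\rceil$, then $n^{1/2}(\hat\beta_g-\hat\beta_g^{\rm OLS})=o_p(1)$. If $n^{3/2}/(p\lambda)\not\to0$ and $X$ has uniformly bounded entries, no design of that size admits an oracle equivalent estimator.*

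*(ii) If $n^2/(p\lambda)\to0$, then $n^{1/2}(\hat\beta_g-\hat\beta_g^{\rm OLS})=o_p(1)$ for any $d+K$ samples that satisfy Assumption 2.*

## 4. Numerical illustration

Under simple random sampling with $\Psi=I_K$, the ratio of $v$ to the oracle variance is asymptotically

$$1+\frac{n\theta^2+n\tau^2}{m}\,\frac{\|\ell_g\|^2}{\sigma_g^2}.$$

The asthma study analysed by McKennan & Nicolae (2019) had $n=115$ and $p=327\,271$. The factor most associated with asthma had an eigenvalue about 2.5 times the average error variance. Table 1 gives $n\theta^2$ at these dimensions and at a value of $p$ typical of gene expression data. The entries are evaluations of (3), not simulation results.

*Table 1. Values of $n\theta^2$ when $n=115$*

| | $\lambda/\sigma^2=2.5$ | $\lambda/\sigma^2=1$ | $\lambda/\sigma^2=0.5$ |
|---|---|---|---|
| $p=327\,271$ | 0.023 | 0.081 | 0.24 |
| $p=10\,000$ | 0.74 | 2.6 | 7.9 |

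Take $p=327\,271$, $\lambda=\sigma^2$, $\|\ell_g\|=\sigma_g$ and $m=20$. With exact measurements, the formula gives a variance 0.4% above the oracle's. Measurement error with $\tau=0.1$ adds about 6%, and $\tau=0.3$ adds about 52%. At the dimensions of a methylation array, the main cost therefore comes from the error of the assay for $C$.

## 5. Discussion

The sparsity assumption in McKennan & Nicolae (2019) can be removed by measuring the latent covariates, and (4) gives the amount of measurement required. Under their dimension condition and with exact measurements, a vanishing fraction of the samples is enough.

Our results have several limits. All $K$ covariates must be measured. For unrestricted $B$ this cannot be avoided in general, because (2) can be applied to any column of $C$ that is never measured. The errors are Gaussian and independent, and inference concerns one unit at a time. The constant in (5) is a worst case over loadings and error variances, and further structure might allow a smaller one. Lastly, although Theorem 2 covers all sequential designs, we have proved that its constant is attained only for designs chosen in advance.

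## Supplementary material

Dividing $Y$ by $\sigma$, we take $\sigma=1$, so that $\theta^2=n/(p\lambda)+n/(p\lambda^2)$. Put $q=d+K$ and $r=(\theta+\tau)m^{-1/2}$.

### S1. Proof of Lemma 1

Let $U$ and $U_\perp$ have orthonormal columns spanning the image of $C_2$ and the complement of the image of $D$, respectively. Put $T=U^TC_2$. Then $T^TT=n\Psi$ and $TL^TLT^T\succeq p\lambda_KI$, which gives (6). We will use $n\le\theta^2p\lambda$ and $(np)^{1/2}\le\theta p\lambda$.

Let $Y_j$, $L_j$ and $E_j$ denote the rows in group $j$, and let $\Sigma_j$ be the diagonal matrix of their variances. Then $s_j={\rm tr}\,\Sigma_j\le\{1/2+o_p(1)\}p$.

The leverages $\ell_h^T(L^TL)^{-1}\ell_h$ sum to $K$. Their maximum tends to zero, by Assumption 1(c) and by (6) for $h=g$. Hence the matrix $(L^TL)^{-1/2}L_j^TL_j(L^TL)^{-1/2}$ has mean $I/2+o(1)$, and its total variance, which is at most the sum of the squared leverages, tends to zero. It follows that

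$$M_0=TL_j^TL_jT^T\succeq\{1/2+o_p(1)\}p\lambda I.$$

Given the split, $F=Y_jU=L_jT^T+E_jU$ and $G=Y_jU_\perp=E_jU_\perp$ are independent. Set $M=F^TF-s_jI$. Computing second moments gives

$$M_0^{-1/2}(M-M_0)M_0^{-1/2}=O_p\{(p\lambda)^{-1/2}+p^{1/2}/(p\lambda)\}=o_p(1),$$

so $M\succeq\{1/2+o_p(1)\}p\lambda I$.

Given also $F$, the $n-q$ rows of $J=G^TF$ are independent $N(0,F^T\Sigma_jF)$ vectors. Since $K$ is fixed and $\Sigma_j\preceq I$, we have $J^TJ\preceq\{1+o_p(1)\}n(M+s_jI)$. With $R_0=JM^{-1}$, this gives

$$\|R_0\|^2\le\{2+o_p(1)\}\theta^2,\qquad JM^{-1}J^T=O_p(n+n/\lambda)=O_p(\theta^2p\lambda).$$

For a unit vector $x$, the variable $\|Gx\|^2-s_j$ is a sum of at most $p$ independent centred $\chi_1^2$ variables with weights at most one. Bernstein's inequality and a $1/4$-net of the sphere with at most $9^n$ points give $G^TG-s_jI=O_p\{(np)^{1/2}+n\}$. Therefore

$$\Delta=G^TG-s_jI-JM^{-1}J^T=O_p(\theta p\lambda).$$

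In the basis $(U\ U_\perp)$, the columns of $\hat C_j$ are the leading $K$ eigenvectors of

$$(F\ G)^T(F\ G)-s_jI=\begin{pmatrix}I\\R_0\end{pmatrix}M\begin{pmatrix}I\\R_0\end{pmatrix}^T+\begin{pmatrix}0&0\\0&\Delta\end{pmatrix}.$$

The first matrix on the right has rank $K$. Let $V_0$ and the diagonal matrix $\Gamma_0$ hold its leading eigenvectors and eigenvalues, so that $\Gamma_0\succeq\lambda_{\min}(M)I$. Let $V_\perp$ and $\Gamma_\perp$ hold all but the leading $K$ eigenvectors and eigenvalues of the sum. Weyl's inequality gives $\|\Gamma_\perp\|\le\|\Delta\|$. As in Davis & Kahan (1970), the identity

$$\Gamma_\perp V_\perp^TV_0=V_\perp^TV_0\Gamma_0+V_\perp^T{\rm diag}(0,\Delta)V_0$$

yields

$$\|V_\perp^TV_0\|\le\frac{\|\Delta\|\,\|R_0\|}{\lambda_{\min}(M)-\|\Delta\|}=O_p(\theta^2).$$

A $K$-dimensional subspace whose projection matrix $P$ has an invertible leading block $P_{11}$ is the image of $(I\ R^T)^T$, where $R=P_{21}P_{11}^{-1}$. This map is Lipschitz near $P={\rm diag}(I,0)$. Hence the leading eigenspace has this form with $R=R_0+O_p(\theta^2)$.

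Define $N_j=U_\perp RT$, and set $N_j=0$ if the eigenspace is not unique or not of this form. Since $C_2+N_j=(U+U_\perp R)T$, claims (i) and (iii) follow. Replacing $G$ by $GO^T$, for an orthogonal $O$, preserves the distribution of $(F,G)$ and replaces $R$ by $OR$. The two groups and unit $g$ have independent errors, so (ii) follows. ∎

### S2. Proof of Theorem 1

We condition on $S$ and the split. Algorithm 1 and $\hat v$ depend on $\hat D_j$ only through its image, so we may take $\hat D_j=D+(0\ N_j)$.

By Lemma 1(ii), the conditional mean of $N_jN_j^T$ given $\|N_j\|_F$ is $\|N_j\|_F^2P_D^\perp/(n-q)$. Together with Lemma 1(iii), this shows that

$$\|A^TN_j\|_F=O_p(\theta\|A\|_F)\tag{S1}$$

for any matrix $A$ with $n$ rows that is independent of $N_j$. In particular, for $k\ne j$,

$$N_{jS}=O_p(\theta m^{1/2}),\qquad N_k^TN_j=O_p(\theta^2n^{1/2}),\qquad N_k^T\varepsilon_g=O_p(\theta n^{1/2}).$$

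Write $\tilde y_j=\hat D_j\tilde\mu_j$, and let $\tilde\ell_j$ be the last $K$ entries of $\tilde\mu_j$. Since $\hat D_k^T\hat D_j=D^TD+{\rm diag}(0,N_k^TN_j)$,

$$\tilde\mu_j-\hat\mu^{\rm OLS}=(\hat D_k^T\hat D_j)^{-1}\begin{pmatrix}0\\N_k^T\varepsilon_g-N_k^TN_j\hat\ell_g^{\rm OLS}\end{pmatrix}=O_p(\theta n^{-1/2}).\tag{S2}$$

Since $\hat D_{jS}=\bar W+(0\ \ N_{jS}-\tau Z)$,

$$\hat\mu_j-\tilde\mu_j=(\hat D_{kS}^T\bar W)^{-1}\hat D_{kS}^T(N_{jS}-\tau Z)\tilde\ell_j.\tag{S3}$$

By (S1) and the independence of $Z$,

$$m^{-1}D_S^T(N_{jS}-\tau Z)=O_p(r),\qquad m^{-1}N_{kS}^T(N_{jS}-\tau Z)=O_p(\theta r).$$

In the same way, both $m^{-1}\hat D_{kS}^T\bar W$ and $m^{-1}\hat D_{kS}^T\hat D_{jS}$ equal $m^{-1}D_S^TD_S+O_p(r)$. As $r\to0$ and $m\le n$, equations (S2) and (S3) give (7).

Let $\bar N=(N_1+N_2)/2$ and $u=D(D^TD)^{-1}e_1$. Let $w\in\mathbb R^n$ equal $D_S(D_S^TD_S)^{-1}e_1$ on $S$ and zero elsewhere. We have $\tilde\ell_j=\ell_g+O_p(n^{-1/2})$, and $v^{1/2}$ is of exact order $n^{-1/2}+r\|\ell_g\|$. The same bounds therefore give

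$$\hat\beta_{g1}-\beta_{g1}=u^T\varepsilon_g+w^T\bar N\ell_g-\tau w_S^TZ\ell_g+o_p(v^{1/2}).$$

The three leading terms are independent. Moreover $\|u\|^2=a$, $\|w\|^2=a_S$ and $P_Dw=u$, so $\|P_D^\perp w\|^2=a_S-a$.

By Lemma 1(iii) and the bound on $N_1^TN_2$,

$$\eta^2=n^{-1}\|\bar N\ell_g\|^2\le\{1+o_p(1)\}\theta^2\ell_g^T\Psi\ell_g.$$

The vector $\bar N\ell_g$ is spherically distributed in the complement of the image of $D$. On an enlarged probability space it equals $n^{1/2}\eta\,\gamma/\|\gamma\|$, where $\gamma\sim N(0,P_D^\perp)$ is independent of $(\eta,\varepsilon_g,Z)$. Since $\|\gamma\|^2/n\to1$ in probability,

$$\hat\beta_{g1}-\beta_{g1}=\tilde v^{1/2}\mathcal Z+o_p(v^{1/2}),\qquad\tilde v=\sigma_g^2a+\eta^2(a_S-a)+\tau^2\|\ell_g\|^2a_S,$$

where $\mathcal Z\sim N(0,1)$. As $\tilde v\le\{1+o_p(1)\}v$, this proves (8).

For the last claim, $\tilde D=\hat D_1\{I+o_p(1)\}$, so $\hat a/a$ and $\hat a_S/a_S$ tend to one in probability. By (S2),

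$$y_g-\tilde y_1=\varepsilon_g+o_p(n^{1/2}),\qquad\tilde y_1-\tilde y_2=(N_1-N_2)\ell_g+O_p(\theta).$$

The second relation and the bound on $N_1^TN_2$ give $\|\tilde y_1-\tilde y_2\|^2/(4n)=\eta^2+o_p(\theta^2)$. Hence $\hat v=\tilde v+o_p(n^{-1}+r^2)$. If $r^2=O(n^{-1})$, both $v$ and $\tilde v$ are of exact order $n^{-1}$, and the claim follows. ∎

### S3. Two lemmas for the lower bounds

The first lemma says that a density whose logarithm is no more curved than a Gaussian's cannot be more concentrated than that Gaussian. It is a local, one-dimensional relative of the comparison theorem of Caffarelli (2000).

**Lemma S1.** *Let $\omega$ have Lebesgue density $f$ on a Euclidean space, let $\dot\omega$ be a fixed vector and let $b$ be a measurable real function. Let $J,\alpha,t>0$ and $R\ge2t$. Suppose $\mathcal G$ is a measurable set such that, for every $\omega\in\mathcal G$, on the interval $|s|\le2R$:*

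*(i) $\log f(\omega+s\dot\omega)+Js^2/2$ is finite and convex;*

*(ii) $b(\omega+s\dot\omega)$ has derivative at least $\alpha$.*

*Then for every real $b_0$,*

$${\rm pr}\{|b(\omega)-b_0|\le\alpha t\}\le{\rm pr}(\omega\notin\mathcal G)+\frac{2\Phi(J^{1/2}t)-1}{2\Phi(J^{1/2}R)-1}.$$

*Proof.* Let $\mathcal A=\mathcal G\cap\{|b-b_0|\le\alpha t\}$. Consider a line $\omega_0+s\dot\omega$, and identify its points with $s$. By (ii), two points of $\mathcal A$ that are within $2R$ of each other are within $2t$ of each other. As $R\ge2t$, the points of $\mathcal A$ on the line form clusters of diameter at most $2t$, separated by at least $2R$.

Let $s_0$ be the midpoint of a cluster. The windows $[s_0-R,s_0+R]$ of distinct clusters have disjoint interiors. Each window lies within $2R$ of a point of $\mathcal G$, so by (i) the function

$$k(s)=\exp(Js^2/2)\{f(s_0+s)+f(s_0-s)\}$$

is convex on $[-R,R]$. It is even, and hence nondecreasing on $[0,R]$. The share of the window's mass that lies in $[s_0-t,s_0+t]$ is therefore

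$$\frac{\int_0^tk(s)\exp(-Js^2/2)\,ds}{\int_0^Rk(s)\exp(-Js^2/2)\,ds}\le\frac{\int_0^t\exp(-Js^2/2)\,ds}{\int_0^R\exp(-Js^2/2)\,ds}.$$

Summing over clusters and integrating over parallel lines bounds ${\rm pr}(\omega\in\mathcal A)$ by the last ratio. ∎

The second lemma bounds the observed information about a factor in a direction that may depend on the data.

**Lemma S2.** *Suppose $\theta\le1$ and $n\rho/\lambda\to1$. Let $Q$ be an orthogonal projection on $\mathbb R^n$ of rank less than $n$, and let $x$ be a random vector in its image with $\|x\|^2/n\to1$ in probability. Consider $p-1$ observations $\Lambda_hx+Q\varepsilon_h$, where $x$, the $\Lambda_h\sim N(0,\rho)$ and the $\varepsilon_h\sim N(0,I_n)$ are independent. Let $\mathcal L$ be the loglikelihood for $x$, with the $\Lambda_h$ treated as observed if $\lambda>1/\theta$ and integrated out otherwise.*

*There is an absolute constant $c_2$ such that, for any fixed $R$ and any random $u=O_p(\theta)$ in the image of $Q$,*

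$$\sup_{|s|\le R}\left\{-\frac{d^2}{ds^2}\mathcal L(x+su)\right\}\le\frac{(1+c_2\theta^{1/2})\|u\|^2+n^{-1}(x^Tu)^2}{\theta^2}+o_p(1).$$

*Proof.* Note that $p\lambda/n=\theta^{-2}(1+1/\lambda)$. If $\lambda>1/\theta$, the left side equals $\|u\|^2\sum_h\Lambda_h^2$, which is at most $\{1+o_p(1)\}\theta^{-2}(1+\theta)\|u\|^2$.

Suppose $\lambda\le1/\theta$. Then

$$n/p\le\theta,\qquad(1+1/\lambda)(n/p)^{1/2}=\theta(1+\lambda)^{1/2}\le(2\theta)^{1/2}.\tag{S4}$$

Work in the image of $Q$. Put $x_s=x+su$ and $V_s=I+\rho x_sx_s^T$, and let $\hat V$ be the sample second moment matrix. Up to a constant,

$$\mathcal L(x_s)=-\frac{p-1}2\left\{\log\det V_s+{\rm tr}(V_s^{-1}\hat V)\right\}.$$

Let $A_1$, $A_2$ and $H$ be the matrices $dV_s/ds$, $d^2V_s/ds^2$ and $\hat V$, each multiplied on both sides by $V_s^{-1/2}$. Differentiating twice gives

$$-\frac{d^2}{ds^2}\mathcal L(x_s)=\frac{p-1}2\left[{\rm tr}A_1^2+{\rm tr}\{(2A_1^2-A_2)(H-I)\}\right].\tag{S5}$$

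Uniformly over $|s|\le R$,

$$\begin{aligned}\frac p2{\rm tr}A_1^2&=p\rho^2\left\{(x_s^TV_s^{-1}x_s)(u^TV_s^{-1}u)+(x_s^TV_s^{-1}u)^2\right\}\\&\le p\rho^2\,\frac{\|x_s\|^2\|u\|^2+(x_s^Tu)^2}{1+\rho\|x_s\|^2}=\frac{\|u\|^2+n^{-1}(x^Tu)^2}{\theta^2}+o_p(1).\end{aligned}\tag{S6}$$

In particular, $A_1=O_p(p^{-1/2})$. Since $|d\log(w^TV_sw)/ds|\le\|A_1\|$ for every $w\neq0$, the quadratic forms of $V_s$ and $V_0$ agree up to a factor $1+O_p(p^{-1/2})$.

For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie within $k^{1/2}+y$ of $N^{1/2}$ with probability at least $1-2\exp(-y^2/2)$ (Davidson & Szarek, 2001). We apply this with $y=n^{1/2}$ to the observations whitened by $V_0$. With probability tending to one, it gives $\sup_{|s|\le R}\|H-I\|\le c(n/p)^{1/2}$ for an absolute constant $c$.

Finally, $A_2\succeq0$ and

$$\frac p2{\rm tr}A_2\le p\rho\|u\|^2=\{1+o(1)\}\theta^{-2}(1+1/\lambda)\|u\|^2.$$

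By (S4), (S6) and the Cauchy–Schwarz inequality, the second trace in (S5) contributes at most $c_2\theta^{1/2}\|u\|^2/\theta^2+o_p(1)$. ∎

### S4. Proof of Theorem 2

Rotating the columns of $C$ and $W$, we may assume $\ell^0=(0,\dots,0,l)^T$ with $l>0$. Write $D^0=(\tilde X\ c^0)$, where $c^0$ is the last column, and let $Q=P_{\tilde X}^\perp$. Then $Qc^0=P_X^\perp c^0$ has squared length $n$ and bounded entries.

*Step 1: the prior.* Choose $\kappa\to0$ so slowly that

$$\theta^2\log(2n/m)+r^2+n^{-1}+p^{-1}=o(\kappa^2).$$

Put $\kappa_1^2=\kappa^2/\log(2n/m)$ and $\rho=(1+\kappa^{1/2})\lambda/n$. Draw, independently,

$$\xi\sim N(c^0,\kappa_1^2I_n),\qquad\phi\sim N(0,\kappa^2I_q),\qquad\nu\sim N\{(0,\dots,0,l)^T,\kappa^2I_q\},$$

and $\Lambda_{hk}\sim N(0,\rho)$ for $h\ne g$ and $k\le K$. Define $D=(\tilde X\ c)$ by the equation $\xi=c+D\phi$. Equivalently,

$$c-c^0=\frac{\xi-c^0-D^0\phi}{1+\phi_q}.$$

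Generate the responses as

$$y_g=(\tilde X\ \xi)\nu+\varepsilon_g,\qquad y_h=\sum_{k<K}\Lambda_{hk}P_X^\perp C^0_{*k}+\Lambda_{hK}Q\xi+\varepsilon_h\quad(h\ne g).$$

All the means lie in the image of $D$, so this defines $B$ and $L$. In particular,

$$\mu=\nu+\nu_q\phi.\tag{S7}$$

A chi-squared tail bound and a union bound over the $\exp[O\{m\log(2n/m)\}]$ subsets of size $m$ give

$$\max_{|S|=m}\|(\xi-c^0)_S\|=O_p(\kappa m^{1/2}),\qquad\max_{|S|=m}\|(c-c^0)_S\|=O_p(\kappa m^{1/2}).\tag{S8}$$

Also $n^{-1}\sum_i(c_i-c_i^0)^4=o_p(1)$. The $K$ vectors multiplying the $\Lambda_{hk}$ are orthogonal to $X$ and to each other, and have squared lengths $n\{1+O_p(\kappa)\}$. Hence

$$\lambda_K\ge n\rho\{1-O_p(\kappa+p^{-1/2})\},$$

which exceeds $\lambda$ with probability tending to one. For $h\ne g$, the leverages of $L$ are at most those of the Gaussian matrix $(\Lambda_{hk})$, whose maximum is $O_p(p^{-1}\log p)$.

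There are thus sets $\Theta_n$ that satisfy (i) and have prior probability tending to one. Remark 2 follows because $\max|\Lambda_{hk}|\le2(\rho\log p)^{1/2}$ with probability tending to one. From now on, probabilities refer to the joint distribution of the parameters and the data.

*Step 2: the posterior.* Revealing further information can only help the estimator. We reveal the seed, and the $\Lambda_{hK}$ if $\lambda>1/\theta$. We then distinguish two cases.

In Case A, where $\tau>\kappa^{1/2}\theta$, let $\omega=(\xi,\phi,\nu)$.

In Case B, where $\tau\le\kappa^{1/2}\theta$, we also reveal $Z$, so that $D_S$ is known. Let $\omega=(\xi_{S^c},\phi,\nu)$. This determines $\xi_S=c_S+D_S\phi$.

Each $i_j$ is a function of data observed earlier. The selection rule therefore contributes to the joint density only an indicator that does not involve $\omega$. Up to a constant, the log posterior density of $\omega$ is $T_0+T_1+T_2+T_3$, where:

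- $T_0$ is the log prior density of $(\xi,\phi,\nu)$;
- $T_1=-\|y_g-(\tilde X\ \xi)\nu\|^2/(2\sigma_g^2)$;
- $T_2=\mathcal L(Q\xi)$ is the loglikelihood of the $Qy_h$ $(h\ne g)$ from Lemma S2;
- $T_3=-\|W_{*K}-c_S\|^2/(2\tau^2)$ in Case A, and $T_3=m\log|1+\phi_q|$ in Case B.

The last expression is the log Jacobian of the map from $c_S$ to $\xi_S$. The vectors $P_{\tilde X}y_h$ $(h\ne g)$ and the first $K-1$ columns of $W$ contribute factors that do not involve $\omega$.

*Step 3: the direction.* Define

$$\gamma=\{(D_S^0)^TD_S^0+\zeta mI\}^{-1}e_1,\qquad\gamma_0=\{(D^0)^TD^0\}^{-1}e_1,$$

$$v_0=\sigma_g^2e_1^T\gamma_0+l^2\theta^2e_1^T\gamma+l^2\tau^2e_1^T\gamma.$$

Let $\pi_1,\pi_2,\pi_3$ be the three summands divided by $v_0$, so that they sum to one. Uniformly in $S$,

$$\|\gamma\|=O(m^{-1}),\qquad e_1^T\gamma\asymp m^{-1},\qquad\|D_S^0\gamma\|^2\le e_1^T\gamma,\qquad v_0\asymp n^{-1}+r^2.$$

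Set

$$\dot\nu=v_0^{-1/2}\sigma_g^2\gamma_0=O(n^{-1/2}),\qquad\dot\phi=v_0^{-1/2}l(\theta^2+\tau^2)\gamma=O(r).$$

Let $\dot\xi$ vanish outside $S$, with

$$\dot\xi_S=v_0^{-1/2}l\theta^2D_S^0\gamma\quad\text{in Case A},\qquad\dot\xi_S=D_S\dot\phi\quad\text{in Case B}.$$

In both cases, $(\xi,\phi,\nu)+s(\dot\xi,\dot\phi,\dot\nu)$ corresponds to a line $\omega+s\dot\omega$ whose direction is a function of the revealed data. Using (S8) and $\tau=o(\theta)$ in Case B, we have in both cases

$$\|\dot\xi\|^2\le\theta^2\{\pi_2+o_p(1)\}.\tag{S9}$$

Below, primes denote derivatives along this line, and all bounds are uniform over bounded sets of $s$. By (S7),

$$\beta_{g1}'=e_1^T\dot\nu+(\nu_q+s\dot\nu_q)e_1^T\dot\phi+\dot\nu_qe_1^T(\phi+s\dot\phi)=v_0^{1/2}\{1+o_p(1)\}.\tag{S10}$$

*Step 4: the curvature.* By (S9) and the choice of $\kappa$,

$$-T_0''=\|\dot\xi\|^2/\kappa_1^2+(\|\dot\phi\|^2+\|\dot\nu\|^2)/\kappa^2=o_p(1).$$

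The mean of $y_g$ has first derivative $D^0\dot\nu+o_p(1)$ and second derivative $2\dot\nu_q\dot\xi=O_p(\theta n^{-1/2})$. The residual vector is $O_p(n^{1/2})$. Thus

$$-T_1''=\|D^0\dot\nu\|^2/\sigma_g^2+o_p(1)=\pi_1+o_p(1).$$

For $T_2$, apply Lemma S2 with $x=Q\xi$ and $u=Q\dot\xi$. Since $\dot\xi$ is supported on $S$, we have $(x^Tu)^2\le\|x_S\|^2\|\dot\xi\|^2$. Since $Qc^0$ has bounded entries, $\|x_S\|^2/n\le O(m/n)+o_p(1)$. Together with (S9) and $\pi_2=O(n\theta^2/m)$, these bounds give $(x^Tu)^2/(n\theta^2)=o_p(1)$. Hence

$$-T_2''\le\pi_2+o_p(1).$$

In Case B, $-T_3''=O_p(m\dot\phi_q^2)=O_p(\theta^2)=o_p(1)$.

In Case A, the equation defining $c$ shows that $c_S$ moves to $c_S+\tau\psi(s)k$, where $\psi(s)=s/(1+\phi_q+s\dot\phi_q)$ and

$$k=\frac{\dot\xi_S-D_S\dot\phi}{\tau}=-v_0^{-1/2}l\tau D_S^0\gamma-\frac{\dot\phi_q}{\tau}(c-c^0)_S.$$

By (S8), the last term is $O_p\{\kappa(\theta+\tau)/\tau\}=o_p(1)$, so $\|k\|^2\le\pi_3+o_p(1)$. With $z=Z_{*K}$, we have $T_3=-\|z-\psi k\|^2/2$, and therefore

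$$-T_3''=\{(\psi')^2+\psi\psi''\}\|k\|^2-\psi''k^Tz.$$

Here $\psi'=1+o_p(1)$ and $\psi''=O_p(r)$.

It remains to bound $k^Tz$. Given the parameters, $Y$ and the seed, the index $i_j$ is determined by $Z_{1*},\dots,Z_{j-1,*}$. Hence $(D_S^0)^Tz$ and $(c-c^0)_S^Tz$ are sums of martingale differences. Their conditional second moments and (S8) show that they are $O_p(m^{1/2})$ and $O_p(\kappa m^{1/2})$, respectively. Since $v_0^{-1/2}\tau\gamma=O(m^{-1/2})$, it follows that $k^Tz=O_p(1)$. Thus $-T_3''\le\pi_3+o_p(1)$.

Adding the four bounds gives, in both cases,

$$-(T_0+T_1+T_2+T_3)''\le1+o_p(1).\tag{S11}$$

*Step 5: conclusion.* Fix $\delta\in(0,1)$. Put $J=1+\delta$, $\alpha=(1-\delta)v_0^{1/2}$ and $t'=t(1+\delta)/(1-\delta)$, and fix $R\ge2t'$. By (i), for large $n$ we have $v_\zeta\le(1+\delta)^2v_0$ on $\Theta_n$, for every $S$.

Apply Lemma S1 to the posterior, with $b=\beta_{g1}$, $b_0=\tilde\beta$ and $t'$ in place of $t$. Let $\mathcal G$ be the set on which its two conditions hold. By (S10) and (S11), the posterior probability that $\omega\notin\mathcal G$ has expectation tending to zero. Therefore

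$${\rm pr}\left\{|\tilde\beta-\beta_{g1}|\le tv_\zeta^{1/2},\ (B,L,C)\in\Theta_n\right\}\le\frac{2\Phi(J^{1/2}t')-1}{2\Phi(J^{1/2}R)-1}+o(1).$$

The left side is at least the infimum in (9) times the prior probability of $\Theta_n$. Letting $n\to\infty$, then $R\to\infty$ and $\delta\to0$, proves (9). ∎

### S5. Proofs of Theorem 3 and Corollary 1

Let $\epsilon_n$ denote the left side of (4).

*Sufficiency.* Suppose $\epsilon_n\to0$, and take a simple random sample. Then $n\tau^2/m\to0$.

For those $n$ with $\theta^2\le\epsilon_n^{1/2}$, use Algorithm 1. Along these $n$,

$$n\theta^2/m=(n-m)\theta^2/m+\theta^2\to0,$$

so (7) gives oracle equivalence.

Along the remaining $n$, we have $(n-m)/m\le\epsilon_n^{1/2}$ eventually, and $\tau\to0$. Here we use the corrected least squares estimator

$$\check\mu=\Gamma^{-1}\bar W^Ty_{gS},\qquad\Gamma=\bar W^T\bar W-m\tau^2{\rm diag}(0,I_K).$$

Since $y_{gS}=\bar W\mu+\varepsilon_{gS}-\tau Z\ell_g$,

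$$\check\mu-\mu=\Gamma^{-1}\{D_S^T\varepsilon_{gS}+O_p(\tau m^{1/2})\},\qquad\Gamma=D_S^TD_S+O_p(\tau m^{1/2}).$$

The fourth moment condition gives $\|D_{S^c}\|_F^2=o(n)$. Hence $\check\mu-\hat\mu^{\rm OLS}=o_p(n^{-1/2})$.

*Necessity.* An oracle equivalent estimator makes the probability in (10) converge to $2\Phi(t)-1$. It therefore suffices to prove (10), and we may work along a subsequence.

We may increase $\lambda$, since this shrinks the class of parameters. We may also decrease $\tau$, since a procedure can add noise to its own measurements.

We need a matrix $C^0$ with bounded entries, $X^TC^0=0$ and $n^{-1}(C^0)^TC^0=I_K$. For large $n$, one is obtained by projecting a typical matrix of random signs with $P_X^\perp$ and standardizing it.

If (4) fails, then for some $\delta>0$ one of the following three cases holds along a subsequence.

*Case 1: $\tau^2\ge\delta m/n$.* Decrease $\tau^2$ to $\delta m/n$, and increase $\lambda$ until $\theta^2\le1/n$. Theorem 2 applies. With $\zeta=1$, we have $v_\zeta\ge(1+\delta')\sigma_g^2a$ on $\Theta_n$ for all $S$ and some constant $\delta'>0$. Applying (9) with $t(1+\delta')^{-1/2}$ in place of $t$ gives (10).

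*Case 2: $\theta^2\ge\delta m/n$ and $m/n\to0$.* Set $\tau=0$, and increase $\lambda$ until $\theta^2=\delta m/n$. Then $\theta^2\log(2n/m)\to0$, and we conclude as in Case 1.

*Case 3: $m/n$, $1-m/n$ and $\theta$ are all bounded away from zero.* Set $\tau=0$, and increase $\lambda$ until $\theta$ equals a constant $\theta_0\le1$.

We modify the prior in §S4 as follows. Take $\sigma_g=1$, $\phi=0$, $\nu_q=1$ and $c=\xi\sim N(0,I_n)$, and let the other entries of $\nu$ be independent standard normal variables. In the definition of $\rho$, take any $\kappa\to0$ with $n^{-1}+p^{-1}=o(\kappa^2)$. As in Step 1, Assumption 1 holds on sets of prior probability tending to one. Moreover $a/a_0\to1$ in probability, where $a_0=e_1^T(X^TX)^{-1}e_1$.

The measurements reveal $\xi_S$. Up to a constant, the log posterior density of $\omega=(\xi_{S^c},\nu_1,\dots,\nu_{q-1})$ is $T_0+T_1+T_2$, with $T_0$ the new log prior density.

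Let $u=a_0^{-1/2}X(X^TX)^{-1}e_1$, which is a unit vector, and let $\bar u$ be $u$ with its entries in $S$ set to zero. Since $m/n\not\to0$, the condition on the entries of $nX(X^TX)^{-1}e_1$ is in force. It gives $\|\bar u\|^2\ge\delta'$ for all $S$ and some constant $\delta'>0$.

For a constant $\eta>0$, move $\beta_g=(\nu_1,\dots,\nu_d)^T$ in the direction $a_0^{-1/2}(X^TX)^{-1}e_1$, and move $\xi$ in the direction $-\eta\bar u$. Then $\beta_{g1}'=a_0^{1/2}$, and

$$-T_0''=\eta^2\|\bar u\|^2+o(1),\qquad-T_1''=\|u-\eta\bar u\|^2=1-(2\eta-\eta^2)\|\bar u\|^2.$$

By Lemma S2,

$$-T_2''\le(2+c_2)\theta_0^{-2}\eta^2\|\bar u\|^2+o_p(1).$$

For small enough $\eta$, the sum of the three terms is at most $1-\eta\delta'+o_p(1)$. Repeating Step 5 with $J=1-\eta\delta'/2$ bounds the limiting worst-case coverage by $2\Phi(J^{1/2}t)-1$. Since $J<1$, this proves (10). ∎

*Proof of Corollary 1.* If $\lambda$ is bounded away from zero, then $\theta^2\asymp n/(p\lambda)$. The two positive statements follow from (7). For $m=\lceil n^{1/2}\rceil$ and $\tau=0$, condition (4) is equivalent to $n^{1/2}\theta^2\to0$, so the negative statement follows from Theorem 3. ∎
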